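# HOW MUCH EXPLORATION DOES TRACKING NEED? THE REGRET–EXPLORATION FRONTIER OF MEAN-REVERTING LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a mean-reverting linear bandit in which the learner may give up, on average, at most $b$ units of predicted reward per round in order to explore. On the unit ball, in every fixed dimension $d\ge2$, we determine the optimal steady-state regret as a function of $b$, up to logarithmic factors. Let $\varepsilon$ and $\sigma^2$ be the drift and observation variances, and let $\kappa=\varepsilon\sigma^2$. As $b$ grows, the optimal regret passes through five regimes:
$$\sigma,\qquad(\kappa^2/b)^{1/5},\qquad\kappa^{1/4},\qquad(\kappa/b)^{1/2},\qquad\kappa^{1/3}.$$
The lower bound holds for all policies. A Kalman filter with a randomly dithered greedy action attains it, down to budgets that are an arbitrary fixed power of $\varepsilon$. At constant noise, the purely greedy rule has regret at least $1/\mathrm{polylog}(1/\varepsilon)$, yet a budget slightly above $\varepsilon^2$ makes the regret vanish. On finite action sets the corresponding threshold is $\varepsilon$.

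**Index Terms**— Linear Bandits, Mean-Reverting Process, Kalman Filter, Exploration Budget

## 1. INTRODUCTION

A learner in a changing environment can never stop gathering information, because what it has learned keeps expiring. Deliberate exploration is nevertheless costly: it shows a user an inferior recommendation, or moves a plant away from its best known operating point. It is therefore tempting to run a filter and always act greedily on its estimate.

Meng and Wu [1] proposed this rule for linear bandits with a mean-reverting parameter. When the stationary variance is normalized to one, their lower bound on the steady-state regret is of the order of the reversion rate $\rho$. Their upper bound is of constant order, as is the regret of every policy. For slow mean reversion, these bounds do not tell whether the greedy rule tracks the state, or how much exploration must be added if it does not.

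This paper answers both questions by finding the trade-off between regret and exploration on the unit ball. The usual balance of probing against tracking gives regret $(\kappa/b)^{1/2}$ for a budget $b$, and $\kappa^{1/3}$ at the best budget. We show that this describes only the range $b\ge\kappa^{1/2}$. Below that range lies a plateau, on which the budget can be cut by a polynomial factor at essentially no cost. At still smaller budgets the regret follows a fifth-root law, and it finally saturates at the noise level of a single observation. We also show that the greedy rule has constant regret on finite action sets, including the hypercube used in [1].

Several lines of work are related. Gornet *et al.* [2] study the greedy Kalman rule for general linear dynamics and identify an implicit exploration term in it. Steady-state regret has been analyzed for Brownian and autoregressive arms [3, 4]. For Gaussian process bandits with the same temporal model [5], Mandl and Kekkonen [6] obtain $\tilde O(\varepsilon^{1/4})$ for the squared exponential kernel. These papers do not consider an exploration budget. Our budget is the payment needed to steer myopic agents, studied for stationary independent arms in [7, 8]. Incomplete learning under greedy control is classical [9, 10], and greedy rules can succeed when contexts supply the excitation [11]. Two earlier ideas are closest to our mechanism. Anderson [12] described bursting in poorly excited adaptive systems. Schiffer and Sellke [13] showed that, in a stationary problem, a planner who withholds information can use the curvature of the ball to amplify a small amount of exploration. We determine how much amplification is possible under perpetual drift, with all information public.

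## 2. PROBLEM FORMULATION

### 2.1. Model and exploration budget

In round $t$ the learner selects $x_t$ from a compact subset $\mathcal D$ of the unit ball of $\mathbb R^d$, $d\ge2$. The reward and the state satisfy
$$y_t=x_t^\top\theta_t+\nu_t,\qquad \theta_{t+1}=(1-\rho)\theta_t+\rho\mu+\xi_t,$$
with independent noises $\nu_t\sim\mathcal N(0,\sigma^2)$ and $\xi_t\sim\mathcal N(0,\varepsilon I)$. We choose units so that $\varepsilon=2\rho-\rho^2$, which makes the stationary law $\mathcal N(\mu,I)$. The initial law is any $\mathcal N(m_1,\Sigma_1)$ with $0\prec\Sigma_1\preceq I$. All parameters are known, and
$$\sqrt\varepsilon\le\sigma\le1,\qquad \kappa:=\varepsilon\sigma^2 .$$
The endpoint $\sigma=\sqrt\varepsilon$ is the equal-noise setting of [1, Theorem 4]. Note that $\varepsilon\le\sqrt\kappa\le\sigma^2$.

Policies may be adaptive and randomized. Let $\mathcal F_t$ be the history before $x_t$ is chosen, and let $\mathcal G_t$ also include $x_t$. Given either, $\theta_t\sim\mathcal N(m_t,\Sigma_t)$. Omitting the index $t$, put
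$$a=x^\top\Sigma x,\quad s=\sqrt{\sigma^2+a},\quad \beta=a/s^2,\quad g=\Sigma x/s,\quad \Lambda=\lambda_{\max}(\Sigma).$$
The Kalman recursion is
$$m_+=m+gZ,\qquad \Sigma_+=\Sigma-gg^\top,$$
$$m_{t+1}=(1-\rho)m_++\rho\mu,\qquad \Sigma_{t+1}=(1-\varepsilon)\Sigma_++\varepsilon I,$$
where $Z$ is standard normal and independent of $\mathcal G_t$. Thus $\Sigma_t\preceq I$. The matrices $\Sigma_{t+1}$ and $\Sigma_+$ commute, and $\Sigma_+\preceq\Sigma_{t+1}\preceq\Sigma_++\varepsilon I$.

The regret and the *exploration cost* of round $t$ are
$$r_t=\max_{x\in\mathcal D}x^\top\theta_t-x_t^\top\theta_t,\qquad b_t=\max_{x\in\mathcal D}x^\top m_t-x_t^\top m_t .$$
Let $\bar r=\limsup_T T^{-1}\sum_{t\le T}\mathbb Er_t$, and define $\bar b$ in the same way. Jensen's inequality gives $\mathbb Eb_t\le\mathbb Er_t$. The greedy Kalman rule of [1] has $\bar b=0$.

Theorems 1 and 3 show that, on the ball, the best regret subject to $\bar b\le b$ is given up to logarithmic factors by
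$$\varphi(b)=\begin{cases}\sigma,& b\le\kappa^2/\sigma^5,\\ (\kappa^2/b)^{1/5},&\kappa^2/\sigma^5\le b\le\kappa^{3/4},\\ \kappa^{1/4},&\kappa^{3/4}\le b\le\kappa^{1/2},\\ (\kappa/b)^{1/2},&\kappa^{1/2}\le b\le\kappa^{1/3},\\ \kappa^{1/3},& b\ge\kappa^{1/3}.\end{cases}$$

The following heuristic explains the formula and is not used in the proofs. Let $z$ be the component of $m$ along the top eigenvector of $\Sigma$. A greedy observation multiplies $z$ by about $1+(\Lambda/\sigma)Z$. A dither of size $\eta=\sqrt b$ increases $\mathbb E|z|$ at rate $\Lambda^2\eta/\sigma^2$. An excursion of $z$ to height $\sqrt\Lambda$, which we call a burst, removes a constant fraction of $\Lambda$. To offset the drift, bursts must occur at rate $\varepsilon/\Lambda$, and this gives $\Lambda^{5/2}=\kappa/\eta$. Below $\Lambda=\kappa^{1/4}$ the filter damps $z$ too quickly for bursts to form. Above $\Lambda=\sigma$, $z$ grows exponentially on its own.

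### 2.2. Basic estimates

Write $L=\log(1/\varepsilon)$, and let $|\cdot|$ be the Euclidean norm. Positive constants $c,C$ depend only on $d,\mu,m_1,\mathcal D$ and the number $A$ in Theorem 3. We write $X\lesssim Y$ for $X\le L^CY$. Throughout, $\varepsilon$ is smaller than such a constant.

For a given policy, fix a free ultrafilter along which the average regret tends to $\bar r$. For a process $X$, let $\bar{\mathbb E}X$ be the limit of $T^{-1}\sum_{t\le T}\mathbb EX_t$ along it. Define $\bar{\mathbb P}$ and the norms $\|X\|_\alpha$ accordingly. This functional is linear, positive and shift invariant, so the inequalities of Markov, Hölder and Minkowski apply. A subscript $j$ denotes time $t+j$, where $t$ is the time being averaged. Thus $X_0=X$ and $\bar{\mathbb E}X_j=\bar{\mathbb E}X$.

Put $\tau=\lceil\sigma/\sqrt\varepsilon\rceil$, so that $\sigma^2/\tau\le\sqrt\kappa$ and $\varepsilon\tau\le2\sqrt\kappa$. Define
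$$\bar x=\frac1\tau\sum_{j=1}^\tau x_{-j},\qquad\Lambda^*=\Lambda_{-\tau}+\varepsilon\tau\ \ge\Lambda .$$

**Lemma 1.** *Every policy satisfies the following.*

(a) *$\mathbb Ee^{|m_t|^2/4}\le\mathbb Ee^{|\theta_t|^2/4}\le C$, and $\bar{\mathbb P}(|m|\le2\delta,\ \Lambda\le\delta^2)\le C\delta^2$ for $\delta\le1$.*

(b) *$\bar{\mathbb E}|g|^2\le d\varepsilon$ and $a\le|\Sigma x|\le\sigma|g|+|g|^2$. Hence $\bar{\mathbb E}|\Sigma x|\le C\sqrt\kappa$.*

(c) *$\bar{\mathbb E}\max_{0\le j\le T}|m_j-m_0|^2\le C\varepsilon T$ for $T\le1/\varepsilon$.*

(d) *$\bar x^\top\Sigma\bar x\le C\sqrt\kappa$.*

(e) *$\bar{\mathbb E}(\Lambda^*)^\alpha|g|^2\le2d(\alpha+1)\varepsilon\,\bar{\mathbb E}(\Lambda+4\sqrt\kappa)^\alpha$ for $\alpha\ge1$.*

*Proof.* (a) The first claim is Jensen's inequality. On the event in the second claim, $|\theta|\le(2+\sqrt{2d})\delta$ with conditional probability at least $1/2$. The limiting law of $\theta$ has a bounded density.

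(b) With $S=\operatorname{tr}\Sigma$, we have $S_{t+1}\le S_t-|g_t|^2+d\varepsilon$. Averaging gives the first claim. The second follows from $|\Sigma x|^2\le|g|^2(\sigma^2+|\Sigma x|)$.

(c) Apply Doob's inequality and (b) to the martingale part. The drift contributes at most $C(\rho T)^2$.

(d) The matrix $\Sigma$ is a function of the past actions alone, so we may compute it as if they were deterministic. The mean of the last $\tau$ rewards, plus a constant, estimates $\bar x^\top\theta$ with mean squared error at most $\sigma^2/\tau+C\varepsilon\tau$. The posterior variance is no larger.

(e) Let $h=2\varepsilon\tau$. The quantity $\Lambda_0+h$ bounds both $\Lambda_{2\tau}$ and $\Lambda_j^*$ for $\tau\le j<2\tau$. Also $\sum_{j=0}^{2\tau-1}|g_j|^2\le S_0+dh-S_{2\tau}$. Therefore
$$\sum_{j=\tau}^{2\tau-1}(\Lambda_j^*)^\alpha|g_j|^2\le(\Lambda_0+h)^\alpha(S_0+dh)-\Lambda_{2\tau}^\alpha S_{2\tau}.$$
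By shift invariance and $S\le d\Lambda$, the right side has average at most $d(\alpha+1)h\,\bar{\mathbb E}(\Lambda+h)^\alpha$. Divide by $\tau$. □

Eigenvectors are unstable when eigenvalues are close, so we will follow $\Sigma^nm$ for large $n$ in place of $z$. The next two lemmas describe its evolution.

**Lemma 2.** *For every integer $n\ge1$:*

(a) *$|\Sigma_+^nx|\le|\Sigma^nx|$, $\ |(\Sigma^n-\Sigma_+^n)x|\le n\beta|\Sigma^nx|$, and $\|\Sigma^n-\Sigma_+^n\|\le n\beta\Lambda^n$.*

(b) *$|\Sigma^ng|\le e|\Sigma_+^ng|+\big((n+1)|g|^2\big)^n|g|$.*

*Proof.* Assume $g\ne0$. For $\lambda\in[0,1]$ let $N_j(\lambda)=g^\top(\Sigma-\lambda gg^\top)^jg/|g|^2$. Since $N_i\le N_j^{i/j}$ for $i\le j$,
$$0\ge N_j'=-|g|^2\sum_{i=0}^{j-1}N_iN_{j-1-i}\ge-j|g|^2N_j^{1-1/j}.$$
So $|\Sigma_+^jg|\le|\Sigma^jg|$ for all $j$, and $N_{2n}^{1/(2n)}$ decreases by at most $|g|^2$. Part (b) now follows from $(y+y')^n\le ey^n+((n+1)y')^n$ for $y,y'\ge0$.

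The first claim in (a) holds because $\Sigma x=sg$ and $\Sigma_+x=(1-\beta)sg$. For the others, write
$$\Sigma^n-\Sigma_+^n=\sum_{j=0}^{n-1}\Sigma_+^jgg^\top\Sigma^{n-1-j}.$$
The operator norm bound follows from $|g|^2\le\beta\Lambda$. Put $M_i=x^\top\Sigma^ix$. Applied to $x$, the $j$th term has norm at most $s^{-2}M_{2j+2}^{1/2}M_{n-j}$. Log-convexity of $M_i$ on $[1,2n]$ gives $M_{2j+2}M_{n-j}^2\le M_{2n}M_1^2$. Each term is thus at most $\beta|\Sigma^nx|$. □

**Lemma 3.** *Let $k,u$ be vectors and let $Z$ be a standard normal scalar.*

(a) *If $1<p\le2$, then $\mathbb E|k+uZ|^p\ge|k|^p+c(p-1)|u|^2(|k|+|u|)^{p-2}$.*

(b) *If $1/2\le p<1$, $k\ne0$ and $0\le h\le c(1-p)$, then*
$$\mathbb E|k+uZ|^p\le|k|^p+|k|^{p-2}\Big(8|u-hk|^2-\tfrac{1-p}8|u|^2\Big).$$

*Proof.* (a) The Hessian of $|y|^p$ is at least $p(p-1)|y|^{p-2}I$. Use Taylor's formula, and keep the nonnegative remainder only on $|Z|\le1$.

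(b) Scale so that $|k|=1$, and put $v=u-hk$. If $|v|\ge h$, then $|u|\le2|v|$. Jensen's inequality then bounds the left side by $1+|u|^2\le1+8|v|^2-|u|^2$. Otherwise $|u|\le2h$, and Taylor's formula gives the bound
$$1+\tfrac p2\big[(2-p)(|u|^2-(k^\top u)^2)-(1-p)|u|^2\big]+C|u|^3.$$
Since $|u|^2-(k^\top u)^2\le|v|^2$, this suffices when $c$ is small. □

## 3. REGRET LOWER BOUND

### 3.1. Regret lower bound for the ball

**Theorem 1.** *Let $\mathcal D$ be the unit ball. For every $b\ge0$, every policy with $\bar b\le b$ has $\bar r\ge L^{-C}\varphi(b)$.*

The proof uses only $\bar{\mathbb E}b_0\le b$. We may assume $b\ge\kappa^2$, since $\varphi$ is constant below that value. We may also assume $b\le\kappa^{1/3}$, since $\bar r\ge\bar{\mathbb E}b_0$.

Put $w=|m|x-m$. Then $|w|^2\le2|m|b_0$ and $|w|\le2|m|$. Truncating at $|m|=L$ and using Lemma 1(a) gives
$$\bar{\mathbb E}|w|^2\le3Lb.\tag{1}$$
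Next, $|\theta|^2-(x^\top\theta)^2\le2|\theta|r$, and the left side has conditional mean at least $\Lambda-a$. Truncating at $|\theta|=L$ and using Lemma 1(b) gives
$$2L\bar r\ge\bar{\mathbb E}\Lambda-C\sqrt\kappa.\tag{2}$$
It remains to bound $\Lambda$ from below. Lemma 4 covers $b\ge\kappa^{3/4}$. For smaller budgets, Lemma 5 shows that the uncertainty keeps growing beyond the level given by Lemma 4.

**Lemma 4.** *Let $v=(\kappa/(b+\sqrt\kappa))^{1/2}$. Then $\bar{\mathbb P}(\Lambda\ge L^{-4}v)\ge1/2$.*

*Proof.* For positive definite $P,Q$ we have $(y+z)^\top(P+Q)^{-1}(y+z)\le y^\top P^{-1}y+z^\top Q^{-1}z$. Since $\Sigma_+^{-1}=\Sigma^{-1}+xx^\top/\sigma^2$, it follows pathwise that for any vectors $u_0=0,u_1,\dots,u_T$,
$$u_T^\top\Sigma_T^{-1}u_T\le\sum_{j=0}^{T-1}\Big[\frac{(u_j^\top x_j)^2}{\sigma^2}+\frac{|u_{j+1}-(1-\rho)u_j|^2}{\varepsilon}\Big].\tag{3}$$
Let $\bar m_j=\tau^{-1}\sum_{i=0}^{\tau-1}m_{j+i}$. Lemma 1(c) gives
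$$\bar{\mathbb E}|\bar m_j-m_j|^2\le C\varepsilon\tau,\qquad\bar{\mathbb E}|\bar m_{j+1}-\bar m_j|^2\le C\varepsilon/\tau.$$
Take $T=\lceil v/\varepsilon\rceil$ and $u_j=(j/T)J\bar m_j$, where $J=e_ie_k^\top-e_ke_i^\top$. The matrix $J$ is skew and $m_j+w_j$ is a multiple of $x_j$. Hence $|u_j^\top x_j|\le|\bar m_j-m_j|+|w_j|$. Sum (3) over $i<k$ and use (1):
$$\bar{\mathbb E}\frac{|\bar m|^2}{\Lambda}\le CT\Big[\frac{\varepsilon\tau+Lb}{\sigma^2}+\frac1{\varepsilon T^2}+\varepsilon+\frac1\tau\Big]\le\frac{CL}v .$$
By Markov's inequality and Lemma 1(a), the following all hold outside an event of $\bar{\mathbb P}$-probability $C/L$:

- $|\bar m|^2/\Lambda\le L^2/v$;
- $|\bar m-m|\le1/L$;
- either $|m|\ge2/L$ or $\Lambda\ge L^{-2}$.

Together they imply $\Lambda\ge L^{-4}v$. □

Now let $b\le\kappa^{3/4}$ and $\eta=\sqrt b$, so that $\varphi(b)=\min\{\sigma,(\kappa/\eta)^{2/5}\}$. Put
$$n=\lceil L^2\rceil,\qquad\Phi=(\operatorname{tr}\Sigma^{2n+1})^{1/(2n+1)} .$$
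Then $\Lambda\le\Phi\le2\Lambda$ and $\Phi_{j+1}\le\Phi_j+2\varepsilon$.

**Lemma 5.** *There is a constant $K$ with the following property. If $L^{-5}\kappa^{1/4}\le\ell\le L^{-K}\varphi(b)$ and $T=\lfloor\ell/(n\varepsilon)\rfloor$, then*
$$\bar{\mathbb P}\big(\ell\le\Phi_0\le10\ell,\ \ \Phi_T<\Phi_0+\varepsilon T/5\big)\le L^{-5}.$$

*Proof.* The exponents hidden in $\lesssim$ do not depend on $K$, which is chosen large at the end. The hypotheses give $\tau\le T$, $\varepsilon T\ge\ell/(2n)$, and
$$\sqrt\kappa\lesssim\ell^2,\quad\eta\lesssim\ell,\quad\ell\le L^{-K}\sigma,\quad\ell^{5/2}\eta\le L^{-K}\kappa,\quad T\eta^2\le\frac{\kappa^2}{\varepsilon\ell^4}\lesssim\sigma^2.\tag{4}$$
We work on $E=\{\ell\le\Phi_0\le10\ell\}$. Put $B=\Sigma/\Phi_0$ and $B_+=\Sigma_+/\Phi_0$. Then $\|B_j\|\le1+1/n$ for $0\le j\le T$.

*Step 1: regular rounds.* Call round $j$ regular if $|m_j|\ge L^{-3}$ and $a_j\le L^{-4}\sigma^2$. Apply Lemma 1(a,c), (1), (4) and Markov's inequality. Outside an event of probability $CL^{-6}$, we have $|m_0|\ge2L^{-3}$ and
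$$|m_j-m_0|^2\lesssim\ell,\qquad|w_j|^2\lesssim\sigma^2\qquad(-\tau\le j\le T).$$
Then $|m_j|\ge L^{-3}$ throughout. Since $x_j=(m_j+w_j)/|m_j|$, we get $|x_j-\bar x_j|^2\lesssim\ell+\sigma^2$ for $0\le j\le T$. Lemma 1(d) now gives
$$a_j\lesssim\sqrt\kappa+\ell(\ell+\sigma^2)\lesssim L^{-K}\sigma^2.$$
So all these rounds are regular.

*Step 2: one round of the potential.* Define
$$k=B^nm,\quad k^+=B_+^nm,\quad u=B_+^ng,\quad p=1-1/L,\quad\psi(k)=(|k|^2+\eta^2)^{p/2}.$$
Since $\eta\ge\varepsilon^2$, we have $\eta^{p-1}\le e^2$, so $\psi$ is $e^2$-Lipschitz. We follow $\psi$ through the three updates.

*Covariance update.* Let $y=B^n(m+w)$, $y_+=B_+^n(m+w)$ and $z=B^nw$. Lemma 2(a) gives $|y_+|\le|y|$ and $|y_+-y|\le n\beta|y|$. We claim that
$$|y_+-z|\le|y-z|+2n\beta|z|.$$
If $|y|\le2|z|$, this is the triangle inequality. Otherwise it follows from
$$|y_+-z|^2-|y-z|^2\le2n\beta|y||z|\le4n\beta|z||y-z|.$$
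Also $|B_+^nw-z|\le en\beta|w|$ and $\beta\le\min\{1,|g|/\sigma\}$. Hence in every round $0\le j\le T$,
$$|k^+|\le|k|+Cn|w|\min\{1,|g|/\sigma\}.\tag{5}$$

*Mean update.* In a regular round, $g=hB_+(m+w)$ with $h=s\Phi_0/(\sigma^2|m|)\lesssim\ell/\sigma$. Thus $u=hB_+k^++hB_+^{n+1}w$. Eigenvalues of $B_+$ below $1-3/L$ have $n$th power at most $\varepsilon^3$, so
$$|(B_+-I)k^+|\le3|k^+|/L+\varepsilon^3|m|.$$
In $\mathbb R^{d+1}$, let $\tilde k=(k^+,\eta)$ and $\tilde u=(u,0)$. Since $h|m|\le C\ell/\sigma$, we obtain
$$|\tilde u-h\tilde k|\le3h|\tilde k|/L+R,\qquad R\lesssim(\ell/\sigma)(\eta+|w|).$$
As $h|\tilde k|\le|u|+|\tilde u-h\tilde k|$, this implies $|\tilde u-h\tilde k|\le6|u|/L+2R$. Put $\Psi=\psi(k^+)=|\tilde k|^p$ and $D=|u|^2\Psi^{1-2/p}/(16L)$. By (4), Lemma 3(b) applies, and it gives
$$\mathbb E[\psi(k^++uZ)\mid\mathcal G]\le\Psi-D+CR^2/\eta.\tag{6}$$

*Time update.* This step raises each eigenvalue of $B_+$ by at most $1/(nT)$ and keeps the eigenvectors. Treating eigenvalues above and below $1/2$ separately gives
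$$|k_{j+1}|\le(1+C/T)|k^++uZ|+C\varepsilon(1+|m_+|).\tag{7}$$

*Step 3: bursts are unlikely.* By (5)–(7), every regular round $j<T$ satisfies
$$\mathbb E[\Psi_{j+1}\mid\mathcal G_j]\le(1+C/T)\Psi_j-D_j+I_j,$$
where
$$I_j=L^C\,\mathbb E\Big[\frac{\ell^2}{\sigma^2}\Big(\eta+\frac{|w_j|^2}\eta\Big)+\varepsilon(1+|m_j|)+\frac{|g_{j+1}||w_{j+1}|}\sigma\ \Big|\ \mathcal G_j\Big].$$
Note that $\sqrt\varepsilon/\sigma=\sqrt\kappa/\sigma^2\lesssim\ell^2/\sigma^2$. By Cauchy–Schwarz, (1), (4) and Lemma 1(b),
$$\bar{\mathbb E}\sum_{j<T}I_j\lesssim\ell^3\eta/\kappa+\ell\le2L^{-K/2}\sqrt\ell .$$
Initially $|k_0|\le|m||\Sigma x|/\ell+|w|$. Hence (5) and Lemma 1(a,b) give $\bar{\mathbb E}\mathbf 1_E\Psi_0\lesssim\sqrt\kappa/\ell+\eta\lesssim\ell$.

Let $\delta=L^{-K/4}\sqrt\ell$. Let $j^*$ be the first $j\ge0$ such that $j=T$, round $j$ is irregular, or $\Psi_j>\delta$. Optional stopping, applied after discounting by $(1+C/T)^{-j}$, gives
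$$\bar{\mathbb E}\,\mathbf 1_E\Big(\Psi_{j^*}+\sum_{j<j^*}D_j\Big)\lesssim L^{-K/2}\sqrt\ell.$$
So the bracket is at most $\delta$ outside an event of probability $L^{-6}$. Combine this with Step 1. Outside an event of probability $L^{-5}$, we have $j^*=T$, all rounds are regular, and
$$\sum_{j<T}|u_j|^2\le16L\delta^2=16L^{1-K/2}\ell.\tag{8}$$

*Step 4: uncertainty grows.* Work on this last event, and let $Y_j=\operatorname{tr}B_j^{2n+1}$, so that $Y_0=1$. By convexity, an observation lowers $Y$ by at most $(2n+1)|B^ng|^2/\ell$. Regularity gives $|g|^2\le\beta\Lambda\le11L^{-4}\ell$, so Lemma 2(b) gives $|B^ng|\le e|u|+\varepsilon$. By (8), the decrements total at most $1/L$.

Each time update adds at least $\varepsilon/2$ to every eigenvalue of $\Sigma_+$. It therefore multiplies every eigenvalue by at least $1+\varepsilon/(4\Phi_0)$. Since $\varepsilon T\ge\ell/(2n)$,
$$\Phi_T\ge(\Phi_0+\varepsilon T/4)(1-1/L)^{1/(2n+1)}\ge\Phi_0+\varepsilon T/5.\qquad□$$

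*Proof of Theorem 1.* For $b\ge\kappa^{3/4}$, combine Lemma 4 with (2).

For smaller $b$, Lemma 4 and a pigeonhole over dyadic scales give $\ell_0\ge L^{-5}\kappa^{1/4}$ with $\bar{\mathbb P}(\ell_0\le\Phi_0\le2\ell_0)\ge c/L$. Define deterministic sequences by
$$t_0=0,\qquad\ell_i=\ell_0+\varepsilon t_i/5,\qquad t_{i+1}=t_i+\lfloor\ell_i/(n\varepsilon)\rfloor.$$
On that event, $\Phi_{t_i}\le2\ell_0+2\varepsilon t_i\le10\ell_i$ for all $i$. As long as $\ell_i\le L^{-K}\varphi(b)$, Lemma 5 carries the inequality $\Phi_{t_i}\ge\ell_i$ from $i$ to $i+1$, with a loss of $L^{-5}$ in probability.

Since $\ell_{i+1}\ge(1+\frac1{10n})\ell_i$, the level $L^{-K}\varphi(b)$ is passed within $CL^3$ steps. Hence
$$\bar{\mathbb P}(\Phi\ge L^{-K}\varphi(b))\ge c/L-C/L^2.$$
As $\varphi(b)\ge\kappa^{1/4}$, inequality (2) finishes the proof. □

### 3.2. Regret lower bound for finite action sets

**Theorem 2.** *Let $\mathcal D$ be finite and span a space of dimension at least two. There is $c>0$, independent of $\varepsilon$ and $\sigma$, such that $\bar b\le c\varepsilon$ implies $\bar r\ge c$.*

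*Proof.* Let $x',x''$ be the best and second best actions for $m$, and let $\Gamma=(x'-x'')^\top m$. The conditional regret is at least $\mathbb E[((x''-x')^\top\theta)_+\mid\mathcal F]$. Therefore
$$\mathbb E\big[\,|(x'-x'')^\top\theta|\ \big|\ \mathcal F\big]\le\Gamma+2\,\mathbb E[r\mid\mathcal F].$$
Under $\mathcal N(\mu,I)$, the probability that some two actions have mean rewards within $\sqrt\delta$ is at most $C\sqrt\delta$. So if $\bar r\le\delta$, Markov's inequality gives $\bar{\mathbb P}(\Gamma\le\delta)\le(C+3)\sqrt\delta$. Fix $\delta$ so that this is at most $1/8$. We may assume $\bar r\le\delta$.

Take $T=\lfloor\delta'/\varepsilon\rfloor$ with $\delta'$ a small constant. By Lemma 1(a,c), with probability at least $3/4$ we have $|m_T|\le C$ and $\max_{j\le T}|m_j-m_0|\le\delta/4$. If also $\Gamma_0>\delta$, then every action other than $x_0'$ costs at least $\delta/2$ throughout the window. Such a cost is paid with probability at most $2T\bar b/\delta\le1/8$. So with probability at least $1/2$, only $x'_0$ is played in rounds $0,\dots,T-1$, and $|m_T|\le C$.

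For each $x\in\mathcal D$ fix a unit vector $f\perp x$ that is not orthogonal to all of $\mathcal D$. Use the one belonging to $x_0'$. On the event above, (3) with $u_j=(j/T)f$ gives $f^\top\Sigma_T^{-1}f\le C$. Hence $\Sigma_T\succeq c^2ff^\top$.

Let $F(y)=\max_{x\in\mathcal D}x^\top y$. By convexity, the conditional regret in round $T$ is at least $\mathbb E_ZF(m_T+cZf)-F(m_T)$. This is a continuous function of $m_T$. It is strictly positive, because $F$ is not affine on any line parallel to $f$. Compactness bounds it below by a constant. □

## 4. PROPOSED METHOD AND REGRET BOUND

On the ball, it suffices to perturb the greedy rule of [1] by a dither of fixed size. Write $\hat m=m/|m|$, with an arbitrary unit vector if $m=0$. After the first round, $m\ne0$ almost surely.

**Algorithm 1: Dithered recursive state estimation**

> **Require:** dither size $0<\eta\le1/2$
> **for** $t=1,2,\dots$ **do**
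> 1. Draw $\zeta_t$ uniformly from the unit ball.
> 2. Play $x_t=(\hat m_t+\eta\zeta_t)/|\hat m_t+\eta\zeta_t|$.
> 3. Observe $y_t$ and update the Kalman filter.

Since $|x-\hat m|\le2\eta$, we have $b_t=|m||x-\hat m|^2/2\le2\eta^2|m|$. Thus $\bar b\le C_0\eta^2$, where $C_0=2(|\mu|+\sqrt d)$.

### 4.1. Regret bound for the ball

**Theorem 3.** *Let $\mathcal D$ be the unit ball, fix $A\ge2$, and let $b\ge\varepsilon^A$. Run Algorithm 1 with $C_0\eta^2=\min\{b,\kappa^{1/3}\}$ if $b\ge\sqrt\kappa$, and with $C_0\eta^2=\min\{b,\kappa^{3/4}\}$ otherwise. Then $\bar b\le b$ and $\bar r\le L^C\varphi(b)$.*

*Proof.* We have
$$r=\tfrac12|\theta|\,\big|\theta/|\theta|-x\big|^2\le4|\theta-m|^2/|\theta|+4\eta^2|\theta|.$$
Since $d\ge2$, $\bar{\mathbb E}|\theta|^{-3/2}\le C$. Hölder's inequality then gives $\bar r\le C(\|\Lambda\|_3+\eta^2)$. It is therefore enough to prove
$$\|\Lambda\|_3\le C\sqrt\kappa/\eta\tag{9}$$
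and, for $\varepsilon^A\le\eta\le\kappa^{3/8}$, the two bounds
$$\|\Lambda\|_3\lesssim\sigma,\tag{10}$$
$$\|\Lambda\|_3\lesssim\kappa^{1/4}+(\kappa/\eta)^{2/5}.\tag{11}$$

*Step 1: direct excitation.* For an $\mathcal F$-measurable positive definite matrix $M$, let $Q(M)=|M\hat m|+\eta\|M\|$. Then
$$|Mx|\le2Q(M),\qquad\mathbb P(|Mx|\le\delta Q(M)\mid\mathcal F)\le C\delta.\tag{12}$$
Indeed, if $|M\hat m|\ge2\eta\|M\|$, then $|Mx|\ge2Q(M)/9$ for every draw. Otherwise, project onto the top eigenvector of $M$ and use that one-dimensional marginals of $\zeta$ have bounded density.

By (12) and Lemma 1(b), $\eta\Lambda\le C\,\mathbb E[\sigma|g|+|g|^2\mid\mathcal F]$. Let $V=\|\Lambda\|_3$, which we may assume is at least $\sqrt\kappa$. Multiply by $\Lambda^2$ and apply Cauchy–Schwarz and Lemma 1(e):
$$\eta V^3\le C\sigma V^{3/2}(\varepsilon V)^{1/2}+C\varepsilon V^2\le C\sqrt\kappa\,V^2 .$$
This proves (9).

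*Step 2: one round of amplification.* From now on $\varepsilon^A\le\eta\le\kappa^{3/8}$. Set $n=\lceil L\rceil$, so that the $n$th root of any fixed power of $\varepsilon$ is of constant order. Put
$$k=\Sigma^nm,\qquad k^+=\Sigma_+^nm,\qquad u=\Sigma_+^ng.$$
The following quantities do not depend on the current dither:
$$\hat s=(\sigma^2+\hat m^\top\Sigma\hat m)^{1/2},\qquad q=Q(\Sigma^n)/\Lambda^n\in[\eta,2],\qquad X=q|m|\Lambda^n\ge|k|,$$
$$\gamma=Q(\Sigma)/\hat s,\qquad\omega=\Lambda/(|m|\hat s),\qquad\chi=\gamma\sqrt{\Lambda^*}/\Lambda .$$
Here $\omega$ is the amplification factor, and $\chi$ measures how much variance the round removes.

Since $\eta\le\sigma/4$, we have $|s-\hat s|\le2\eta\le\hat s/2$. By (12), $|g|\le C\gamma$ for every draw, and $\gamma^2\le C\,\mathbb E[|g|^2\mid\mathcal F]$. So Lemma 1(e) holds with $\gamma$ in place of $|g|$, up to a constant. Writing $m=|m|x+|m|(\hat m-x)$, Lemma 2(a) gives
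$$|k^+|\le4X,\qquad|k^+-k|\le4n\beta X.\tag{13}$$

Call a round *typical* if $|m|\le L^2$ and $\max_{1\le j\le\tau}|m_{-j}-m|\le L^2\sqrt{\Lambda^*}$. For $-\tau\le j\le0$, the vector $\theta_j-\mathbb E[\theta_j\mid\mathcal F_{-\tau}]$ is Gaussian given $\mathcal F_{-\tau}$, with covariance at most $\Lambda^*I$. By Jensen's inequality, $m_j-\mathbb E[m_j\mid\mathcal F_{-\tau}]$ is sub-Gaussian on the same scale. Also $|\mathbb E[m_j\mid\mathcal F_{-\tau}]-m_{-\tau}|\le\sqrt{\Lambda^*}|m_{-\tau}-\mu|$. A round is thus atypical with probability at most $C\tau e^{-cL^4}$. By Cauchy–Schwarz, atypical rounds contribute at most $e^{-L^3}$ to each average below.

Let $K$ be a large constant and $\ell=L^K\kappa^{1/4}$. Until $K$ is fixed, hidden exponents do not depend on it. Consider a typical round with $\Lambda\ge\ell$. Since $\eta\le\sqrt\Lambda$, both $|m||x-\bar x|$ and $|m||\hat m-\bar x|$ are $\lesssim\sqrt{\Lambda^*}$. Moreover,
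$$q\le(\bar x^\top\Sigma\bar x/\Lambda)^{1/2}+|\hat m-\bar x|+\eta,\qquad a\le\bar x^\top\Sigma\bar x+2|x-\bar x||\Sigma x|.$$
Lemma 1(d) therefore gives
$$q|m|\lesssim\sqrt{\Lambda^*},\qquad\beta\lesssim L^{-2K}\omega^2+\omega\chi.\tag{14}$$

Call a round *calm* if it is typical, $\Lambda\ge\ell$ and $\chi\le L^{-K}$. We claim that in a calm round, with conditional probability at least $1-C/n^2$,
$$|u|\ge U:=cn^{-2}q\Lambda^{n+1}/\hat s=cn^{-2}\omega X.\tag{15}$$
By (12), with that probability $|\Sigma^nx|\ge n^{-2}q\Lambda^n$. Jensen's inequality then gives
$$|\Sigma^{n+1}x|\ge|\Sigma^nx|^{1+1/n}\ge cn^{-2}q\Lambda^{n+1}.$$
Now apply Lemma 2(b). Since $|g|^2\le C\chi^2\Lambda$, its remainder is at most $L^{-n}\Lambda^{n+1}/s$. This is negligible because $q\ge\varepsilon^A$, which proves (15). Note also that $U^{1/n}\ge c\Lambda$.

*Step 3: proof of (10).* Use the potential $|k|^p$ with $p=3/n$. Consider a calm round with $\Lambda\ge L^K\sigma$. If $\hat s\le4\sigma$, then $\omega\gtrsim L^K$ directly. Otherwise $\beta\ge3/4$, and (14) again forces $\omega\gtrsim L^K$. For large $K$ we thus have $U\ge LX\ge L|k|$.

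At the next time,
$$|k_{t+1}|\ge|\Sigma_+^nm_{t+1}|=|z+(1-\rho)uZ|$$
for a $\mathcal G$-measurable vector $z$. Project onto $u$. Shifting a centered Gaussian cannot decrease its absolute moments, and $\mathbb E|Z|^p\ge e^{p\mathbb E\log|Z|}$. Hence $\mathbb E[|k_{t+1}|^p\mid\mathcal G]\ge(c|u|)^p$. By (15), the expected increase of the potential is at least
$$U^p\big[(1-C/n^2)c^p-L^{-p}\big]\ge U^p/n\ge c\Lambda^3/n.$$

Fix $K$. In every other typical round the potential falls by at most $|k|^p\le C\Lambda^3$. In such a round $\Lambda<L^K\sigma$ or $\chi>L^{-K}$, so
$$\Lambda^3\lesssim\sigma^3+\Lambda^3\chi^2\le\sigma^3+(\Lambda^*)^2\gamma^2.$$
The average increment of the potential is zero. Lemma 1(e) therefore gives
$$\bar{\mathbb E}\Lambda^3\lesssim\sigma^3+\varepsilon\,\bar{\mathbb E}(\Lambda+4\sqrt\kappa)^2.$$
Since $\varepsilon\le\sqrt\kappa\le\sigma$, this proves (10).

*Step 4: proof of (11).* Now use the potential $|k|^p$ with $p=1+1/n$, and choose $K$ afresh. Define
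$$\Delta=\mathbb E[|k^++uZ|^p\mid\mathcal F]-|k|^p,\qquad G=\Lambda X\min\{\omega,\omega^2\},$$
$$H=(\Lambda^*)^{n+1/2}\gamma^2,\qquad W=\eta\Lambda^{n+1}\min\{1,\Lambda/\sigma\}^2.$$
We claim that every typical round satisfies
$$\Delta\ge L^{-C}W-L^C(H+\ell^{n+1}).\tag{16}$$

First consider a calm round. By Lemma 3(a), (13) and (15), the expected gain from adding $uZ$ to $k^+$ is $\gtrsim G$. By (13) and (14), the loss from replacing $k$ with $k^+$ satisfies
$$|k|^p-|k^+|^p\lesssim\Lambda X\min\{1,\ L^{-2K}\omega^2+L^{2K}\chi^2\}\le L^{-K}G+L^{2K}\Lambda X\chi^2.$$
Also $\Lambda X\chi^2\lesssim H$ by (14). Fix $K$ large enough that the gain absorbs the first term of the loss. Then $\Delta\ge L^{-C}G-L^CH$.

It remains to check that $W\lesssim G+H$ in a calm round. We have $G\gtrsim\eta\Lambda^{n+1}\min\{1,\Lambda/\hat s\}^2$, which suffices if $\hat s\le2\max\{\sigma,\Lambda\}$. Otherwise $\gamma\ge(\hat s^2-\sigma^2)/\hat s\ge\Lambda$. Then $H\ge\Lambda^{n+5/2}\ge W$, because $\eta\le\kappa^{3/8}\le\Lambda^{3/2}$.

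In a typical round that is not calm, use $\Delta\ge-|k|^p$. If $\Lambda<\ell$, then $|k|^p+W\lesssim\ell^{n+1}$. If $\Lambda\ge\ell$ and $\chi>L^{-K}$, then (14) gives $|k|^p+W\lesssim\Lambda^{n+1}\sqrt{\Lambda^*}\lesssim H$. This proves (16).

For the time update, $|k_{t+1}|\ge|k^++uZ|-\rho\Lambda^n|m_+-\mu|$. So this update lowers the potential by at most $C\varepsilon\Lambda^{n+1}(1+|m_+|)^2$. Averaging (16) and using Lemma 1(e), we obtain
$$\bar{\mathbb E}W\lesssim\varepsilon\,\bar{\mathbb E}(\Lambda+4\sqrt\kappa)^{n+1/2}+\ell^{n+1}.$$
Let $V=\|\Lambda\|_{n+1}\ge\|\Lambda\|_3$, and assume $V\ge\ell$, since otherwise we are done. At least half of $\bar{\mathbb E}\Lambda^{n+1}$ comes from $\{\Lambda\ge V/2\}$. Also $n\sqrt\kappa\le V$. By Minkowski's inequality,
$$\eta V^{n+1}\min\{1,V/\sigma\}^2\lesssim\varepsilon V^{n+1/2}+\ell^{n+1}.$$
There are three cases.

- If the last term dominates, taking $(n+1)$th roots gives $V\le C\ell$.
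- If the first term dominates and $V\le\sigma$, then $V^{5/2}\lesssim\kappa/\eta$.
- If the first term dominates and $V>\sigma$, then $\eta\sqrt\sigma\lesssim\varepsilon$. This says $\sigma\lesssim(\kappa/\eta)^{2/5}$, and (10) applies.

Each case gives (11). □

Theorems 1 and 3 match for all $b\ge\varepsilon^A$. At $\sigma=1$, the direct excitation bound (9) says nothing unless $b\gg\varepsilon$, whereas the true threshold for vanishing regret is $\varepsilon^2$ up to logarithmic factors.

In the equal-noise setting of [1], the frontier equals $\varepsilon^{1/2}$ for all $\varepsilon^A\le b\le\varepsilon$, and the unconstrained optimum is $\varepsilon^{2/3}$. The greedy rule is therefore polynomially suboptimal on the ball, in that setting and at every other noise level considered here.

For small $\sigma$, the upper bound cannot be extended to $b=0$. If $m_1=\mu=0$ and $\Sigma_1=I$, a greedy learner stays on one line forever and has constant regret.

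### 4.2. Regret bound for finite action sets

**Theorem 4.** *Let $\mathcal D$ be finite. Suppose the learner plays a uniformly random action with probability $\pi$ and acts greedily otherwise. Then $\bar b\le C\pi$ and $\bar r\le C\pi+C(\varepsilon/\pi)^{1/4}$.*

*Proof.* The bound on $\bar b$ follows from Lemma 1(a). By projecting the state, we may assume that $\mathcal D$ spans the space. Since $s^2\le2$, we have $\mathbb E[|g|^2\mid\mathcal F]\ge c\pi\Lambda^2$. Lemma 1(b) gives $\bar{\mathbb E}\Lambda^2\le C\varepsilon/\pi$. Finally, $r_t\le b_t+2|\theta_t-m_t|$. □

For the action sets of Theorem 2, vanishing regret is thus achievable exactly when $b/\varepsilon\to\infty$. On the hypercube, the greedy rule has regret of constant order. The upper bound of [1] therefore has the correct dependence on $\rho$ for that rule, although occasional random actions improve on it by a power of $\rho$.

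## 5. CONCLUSION

We determined, up to logarithmic factors, the trade-off between steady-state regret and exploration for mean-reverting linear bandits on the ball. Greedy filtering alone is polynomially suboptimal. With a small dither it is near-optimal among all policies with the same budget, because the feedback loop amplifies the dither into rare informative bursts. At constant noise, tracking needs a budget of about $\varepsilon^2$ on the ball and $\varepsilon$ on finite action sets. We did not optimize the logarithmic factors or the dependence on $d$. Anisotropic drift, other curved action sets and the projected dynamics of [1] are not covered.

## 6. REFERENCES

[1] L. Meng and J. Wu, "Tight regret bounds for mean-reverting linear bandits via recursive state estimation."

[2] J. Gornet, Y. Mo, and B. Sinopoli, "An exploration-free method for a linear stochastic bandit driven by a linear Gaussian dynamical system," arXiv:2504.03926, 2025.

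[3] A. Slivkins and E. Upfal, "Adapting to a changing environment: the Brownian restless bandits," in *Conference on Learning Theory*, 2008.

[4] Q. Chen, N. Golrezaei, and D. Bouneffouf, "Non-stationary bandits with auto-regressive temporal dependency," in *Advances in Neural Information Processing Systems*, 2023.

[5] I. Bogunovic, J. Scarlett, and V. Cevher, "Time-varying Gaussian process bandit optimization," in *International Conference on Artificial Intelligence and Statistics*, 2016.

[6] M. Mandl and H. Kekkonen, "Sharper regret bounds for time-varying Gaussian process bandits with constant exploration," arXiv:2608.18863, 2026.

[7] P. Frazier, D. Kempe, J. Kleinberg, and R. Kleinberg, "Incentivizing exploration," in *ACM Conference on Economics and Computation*, 2014.

[8] S. Wang and L. Huang, "Multi-armed bandits with compensation," in *Advances in Neural Information Processing Systems*, 2018.

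[9] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Advances in Applied Mathematics*, vol. 3, 1982.

[10] N. B. Keskin and A. Zeevi, "On incomplete learning and certainty-equivalence control," *Operations Research*, vol. 66, 2018.

[11] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu, "A smoothed analysis of the greedy algorithm for the linear contextual bandit problem," in *Advances in Neural Information Processing Systems*, 2018.

[12] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

[13] B. Schiffer and M. Sellke, "Geometry meets incentives: sample-efficient incentivized exploration with linear contexts," arXiv:2506.01685, 2025.
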